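# Hebbian Crosstalk and the Error Threshold for Learning Higher-Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose.** Crosstalk between Hebbian synapses has been compared with genetic mutation. We ask whether learning obeys a counterpart of Eigen's law, which limits the tolerable mutation rate to about the reciprocal of the genome length.

**Methods.** We analyze a nonlinear Hebbian neuron with $n$ white inputs. These hide one non-Gaussian source, first visible in the statistics of order $k$. A fraction $\varepsilon$ of every update is redistributed among the synapses according to an arbitrary symmetric pattern.

**Results.** We give one spectral formula for the critical error, valid for every pattern. It is exact up to a constant factor for the averaged rule, and up to a power of $\log n$ for the stochastic rule. Below it, polynomially many examples suffice to learn the source. Above it they do not, although a source already learned is retained up to an error level independent of $n$. For fourth-order statistics and uniform crosstalk the threshold has order $1/n$, as in Eigen's law, and beyond it learning needs at least $e^{cn\varepsilon}$ examples. For local crosstalk on $N$ joined dendritic branches, the threshold has order $1/N$.

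**Conclusions.** Learning from higher-order statistics is subject to an error catastrophe. Its location is set jointly by the order of the statistics and the geometry of the leak.

## 1 Introduction

### 1.1 Background

Plasticity induced at one synapse can affect its neighbors [1]. Rădulescu, Cox and Adams [2] represented this "crosstalk" in Oja's linear neuron [3] by an error matrix $E$. They showed that the neuron learns the leading eigenvector of $EC$, where $C$ is the input covariance. Rădulescu and Adams [4] then looked for an analogue of the error catastrophe of molecular evolution, in which a genome of length $n$ cannot be maintained once the error per base exceeds order $1/n$ [5]. They found a bifurcation, but only for unbiased inputs (see also [6]). They argued that extreme accuracy should matter most when a nonlinear rule learns from higher-order statistics.

### 1.2 Pairwise and higher-order statistics

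Cox and Adams found in simulations of small networks that independent component analysis fails abruptly at a critical error [7, 8, 9]. Elliott [10] analyzed crosstalk-induced bifurcations of nonlinear rules. The question of how $n$ and other factors set the threshold is raised explicitly in [8]. To our knowledge, no such law has been proved for a nonlinear rule.

Without crosstalk, large networks are well understood. The weights escape slowly from an uninformative state, after a number of examples that is polynomial in $n$ [11, 12, 13, 14]. It is also known that input anisotropy can trap a related supervised gradient flow [15]. Here we determine, for every crosstalk pattern, the error at which the slow escape turns into trapping.

### 1.3 The present model

The inputs are independent copies of
$$x=\xi v+(I-vv^T)z\in\mathbb R^n,$$
where $z$ is standard Gaussian and $\xi$ is an independent scalar source. The hidden direction $v$ is drawn once, uniformly from the unit vectors with positive coordinate sum. Thus the placement of synapses is unrelated to the feature to be learned. The sign restriction is immaterial when $\xi$ is symmetric.

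We use the one-unit rule of Hyvärinen and Oja [16], with crosstalk inserted as in [8]:
$$w_{t+1}=\frac{w_t+\gamma g(y_t)Ex_t}{|w_t+\gamma g(y_t)Ex_t|},\qquad y_t=w_t\cdot x_t. \tag{1}$$
The error matrix is
$$E=(1-\varepsilon)I+\varepsilon P=I-\varepsilon L,\qquad 0<\varepsilon\le 1/4.$$
The pattern $P$ is any symmetric stochastic matrix, and $1-\varepsilon$ plays the role of the quality in [4].

Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of $L$. Coordinates always refer to an orthonormal eigenbasis whose first vector is the *unsegregated state* $e_1$, in which all weights equal $n^{-1/2}$. We write $\Pi_{\le i}$ and $\Pi_{>i}$ for the coordinate projections. Success is measured by the overlap $m=v\cdot w$.

Given $w$, the output is distributed as $y=m\xi+\sqrt{1-m^2}\,Z$, with $Z$ standard normal. Gaussian integration by parts gives
$$\mathbb E[g(y)x]=A(m)w+B(m)v,\qquad A=\mathbb E g'(y),\quad B=\mathbb E[\xi g(y)]-mA.$$
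We assume throughout that:

1. $g$ is smooth, $g'>0$, and $g$ and each of its derivatives are bounded.
2. $\xi$ is sub-Gaussian and has the same first $k-1$ moments as $Z$, for some $k\ge3$.
3. $B(m)\ge cm^{k-1}$ on $[0,1]$, so that the error-free rule learns from the $k$th moment.

For example, $g=\tanh$ and $\xi=\pm1$ with equal probabilities satisfy these with $k=4$. Indeed, $B(m)=\bar g(m)-m\bar g'(m)$, where $\bar g=\mathbb E g(\cdot+\sqrt{1-m^2}Z)$ is odd and strictly concave on $(0,\infty)$. Moreover $B(m)/m^3\to-\frac13\mathbb E[Zg''(Z)]>0$.

The functions $A,B$ are smooth on $[-1,1]$, and $A\ge c$. Put $A_0=A(0)$. Expanding in $m\xi$ and comparing with a Gaussian source gives
$$|A(m)-A_0|\le C|m|^k,\qquad |B(m)|\le C|m|^{k-1}. \tag{2}$$
Positive constants $c,C$ may change from line to line. They depend only on $g$, the law of $\xi$, and the tolerance $\delta$ when one is present. They never depend on $n$, $P$, $\varepsilon$ or $\gamma$.

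**The error threshold.** *With the convention $1/0=\infty$, define*
$$\varepsilon_*=\min_{1\le j\le n/2}\ \Big(\frac jn\Big)^{k/2-1}\ \frac1n\sum_{i>j}\frac1{\lambda_i}, \tag{3}$$
*and let $j_*$ attain the minimum. An unsegregated neuron learns $v$ when $\varepsilon\ll\min(\varepsilon_*,1)$. When $\varepsilon\gg\varepsilon_*$, its overlap is confined to the scale $\sqrt{j_*/n}$.*

The formula has a simple interpretation. Weights confined to the $j$ slowest modes of the leak overlap $v$ by about $\sqrt{j/n}$. At that overlap the Hebbian gain $B(m)/m$ is about $(j/n)^{k/2-1}$. Each remaining mode holds its signal for a time $1/(\varepsilon\lambda_i)$. Learning requires the gain times the mean holding time to exceed one at every scale $j$.

Section 2 proves the precise statement for the averaged rule and evaluates (3) for several geometries. Section 3 treats the stochastic rule, with the longer proofs in the appendices.

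## 2 Analysis of the averaged dynamics

For negligible learning rate, (1) becomes
$$\dot w=(I-ww^T)E\,(Aw+Bv). \tag{4}$$

### 2.1 A Lyapunov function and an invariant cone

Write $b=B/A$, and for $m\ge0$ set
$$\Phi(m)=\int_0^m\frac{b(r)}{1+rb(r)}\,dr,\qquad W(w)=\Phi(m)-\tfrac12\log(w\cdot E^{-1}w).$$
Extend $\Phi$ smoothly to $[-1,1]$, and let $G$ be the gradient of $W$ on the sphere. The first two derivatives of $W$ are bounded uniformly in $n$. Define the convex cone
$$\mathcal C=\{(f_iv_i)_{i\le n}:\ 0\le f_i\le f_1\text{ for all }i\}.$$

**Lemma 2.1.** *Unit vectors in $\mathcal C$ have $m\ge v_1$ and $e_1\cdot w\ge v_1$. The solution of (4) starting at $e_1$ stays in $\mathcal C$ and satisfies $\dot W\ge c|G|^2$.*

**Proof.** For a unit vector in $\mathcal C$ we have $1=\sum f_i^2v_i^2\le f_1m$ and $f_1v_1\le1$. Hence $m\ge v_1$ and $f_1\ge1$, which gives both inequalities.

The solution is $u/|u|$, where $\dot u=AEu+|u|BEv$. The cone contains $e_1$ and $Ev$, and is preserved by $e^{aE}$ for $a\ge0$. By variation of constants, $u$ stays in $\mathcal C$ while $m\ge0$. Since $m\ge v_1>0$ there, it stays forever.

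Finally,
$$G=\frac{w+bv}{1+mb}-\frac{E^{-1}w}{w\cdot E^{-1}w}. \tag{5}$$
So (4) reads $\dot w=(A+mB)(I-ww^T)EG$, and $\dot W=(A+mB)\,G\cdot EG\ge c|G|^2$. $\Box$

We will use the following consequence of [17, Lemma 2.2]. For a uniform unit vector $u$ and $\theta<1$,
$$\mathbb P\big(|\Pi_{\le i}u|^2\le\theta i/n\big)\le(3\theta)^{i/2}. \tag{6}$$
Events invariant under a change of sign have the same probability for $v$ as for $u$.

**Lemma 2.2.** *Let $\delta\in(0,1)$ and $\varepsilon\le c\min(\varepsilon_*,1)$. With probability at least $1-\delta$, we have $v_1\ge cn^{-1/2}$, and every unit $w\in\mathcal C$ with $m\le1-\delta$ satisfies $|G|\ge cn^{-(k+1)/2}$.*

**Proof.** By (6), there is $\theta=\theta(\delta)$ such that, with probability at least $1-\delta$, $|\Pi_{\le i}v|^2\ge\theta i/n$ for all $i$. Assume this event.

Put $\alpha=(1+mb)/(w\cdot E^{-1}w)\le1+mb$. Then (5) reads
$$(\alpha E^{-1}-I)w=bv-(1+mb)G.$$
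If $(1+mb)|G|\ge bv_1/2$ we are done, because $b\ge cv_1^{k-1}$. Otherwise the first coordinate gives $\alpha-1\ge bv_1/2$. The $i$th eigenvalue of $\alpha E^{-1}-I$ then lies between $bv_1/2$ and $mb+C\varepsilon\lambda_i$. Inverting this matrix and taking the dot product with $v$ gives
$$m\ge m\,\Gamma(m)-\frac{C|G|}{bv_1},\qquad \Gamma(m)=\sum_i\frac{v_i^2}{m^2+C_1\varepsilon\lambda_im^{2-k}}.$$
It suffices to show $\Gamma(m)\ge1+\delta$, for then $|G|\ge c\,mbv_1\ge cv_1^{k+1}$.

If $m^2>\theta/8$, then $\Gamma(m)\ge((1-\delta)^2+C\varepsilon)^{-1}\ge1+\delta$.

If $m^2\le\theta/8$, let $j\ge1$ count the indices with $C_1\varepsilon\lambda_i\le m^k$. Summation by parts gives
$$\Gamma(m)\ge\frac{\theta j}{2nm^2}+\frac{\theta m^{k-2}}{2C_1\varepsilon n}\sum_{i>j}\frac1{\lambda_i}.$$
If $j\ge4nm^2/\theta$, the first term is at least $2$. Otherwise $j<n/2$ and $m^2>\theta j/(4n)$, so the second term is at least $c\varepsilon_*/\varepsilon\ge2$. $\Box$

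### 2.2 The threshold for an arbitrary error matrix

**Theorem 2.3.** *Fix $\delta\in(0,1)$ and start (4) at $e_1$. For every $n\ge2$ and every pattern $P$, each of the following holds with probability at least $1-\delta$.*

*i. If $\varepsilon\le c\min(\varepsilon_*,1)$, then $m(t)\ge1-\delta$ for all $t\ge Cn^{k+1}$.*

*ii. If $\varepsilon\ge C\varepsilon_*$, then $0<m(t)\le4\sqrt{j_*/(\delta n)}\le\delta$ for all $t\ge0$.*

**Proof.** *i.* The function $W$ is bounded. By Lemmas 2.1 and 2.2, $m$ therefore reaches $1-\delta$ within time $Cn^{k+1}$. It cannot fall back, because
$$\dot m=(v-mw)\cdot E(Aw+Bv)\ge B(m)(1-m^2)-C\varepsilon, \tag{7}$$
which is positive at $m=1-\delta$.

*ii.* Since $W(w(t))\ge W(e_1)\ge0$,
$$1+\varepsilon\,w\cdot Lw\le w\cdot E^{-1}w\le e^{2\Phi(m)}\le1+Cm^k.$$
Put $K=\sum_{i>j_*}1/\lambda_i$ and $r^2=4j_*/(\delta n)$. By Markov's inequality, with probability at least $1-\delta$,
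$$|\Pi_{\le j_*}v|\le r,\qquad \sum_{i>j_*}v_i^2/\lambda_i\le 4K/(\delta n).$$
Cauchy–Schwarz then gives $m\le r+C\sqrt{Km^k/(n\varepsilon)}$. Initially $m\le r$. Reaching $m=2r$ would force $\varepsilon\le C'r^{k-2}K/n=C''\varepsilon_*$, which the hypothesis excludes.

Finally, $K\ge n/4$ implies $(j_*/n)^{k/2-1}\le4\varepsilon_*\le\varepsilon_*/\varepsilon$. Hence $2r\le\delta$ when $C$ is large. $\Box$

### 2.3 The error-onto-all case

For uniform crosstalk, $P=e_1e_1^T$, the transition can be located exactly. Let $\kappa=\lim_{m\to0}B(m)/m^{k-1}$.

**Proposition 2.4.** *Fix $\delta\in(0,1)$ and start (4) at $e_1$, with overlap $m_0=v_1<1-\delta$. There is a critical value $\varepsilon_c$ such that $m$ reaches $1-\delta$ if and only if $\varepsilon<\varepsilon_c$. As $m_0\to0$,*
$$\varepsilon_c\sim\frac{\kappa}{A_0}\,\frac{(k-1)^{k-1}}{(k-2)^{k-2}}\,m_0^{k-2}.$$
*For $\varepsilon\ge\varepsilon_c$, the overlap never exceeds $\big(\frac{k-1}{k-2}+o(1)\big)m_0$.*

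**Proof.** The plane spanned by $e_1$ and $v$ is invariant. Let $\psi$ be the angle from $e_1$ to $w$, and write $m_0=\sin\alpha$. Then $m=\sin(\psi+\alpha)$, and
$$\dot\psi=B\sqrt{1-m^2}\,(1-\varepsilon F),\qquad F=\frac{\cos\psi\,(A\sin\psi+B\cos\alpha)}{B\sqrt{1-m^2}}.$$
Thus $1/\varepsilon_c$ is the maximum of $F$ over $m_0\le m\le1-\delta$. For $\varepsilon\ge\varepsilon_c$ the trajectory cannot pass a maximizer.

Put $m=m_0u$. Then $m_0^{k-2}F\le Cu^{2-k}$, and $m_0^{k-2}F\to A_0(u-1)/(\kappa u^{k-1})$ locally uniformly in $u\ge1$. The limit has its unique maximum at $u=(k-1)/(k-2)$. $\Box$

At $\varepsilon_c$ the final overlap therefore jumps from nearly $1$ to order $n^{-1/2}$. For $k=4$, $n\varepsilon_c$ converges in distribution to $(27\kappa/4A_0)Z^2$. This limit is random, so the constant-factor window in Theorem 2.3 cannot be closed.

### 2.4 Conclusions: thresholds for particular geometries

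Formula (3) gives $\varepsilon_*\ge n^{1-k/2}/4$ for every pattern. Up to a constant, uniform crosstalk is the most damaging of all.

The table gives orders of magnitude for $k\ge4$. A *cable* is a row of synapses, each leaking equally to its two neighbors, with reflection at the ends. Where there are $N\ge2$ pieces, each has $h=n/N\ge2$ synapses. In *joined* cables, the leak out of each proximal end is shared equally among the $N$ proximal ends.

| Pattern | Nonzero $\lambda_i$ | $\varepsilon_*$ | $\varepsilon_*$ for $k=4$ |
|---|---|---|---|
| Error onto all | $1$ | $n^{1-k/2}$ | $1/n$ |
| Two-dimensional torus | $i/n$ | $n^{1-k/2}\log n$ | $(\log n)/n$ |
| One cable | $(i/n)^2$ | $n^{2-k/2}$ | $1$ |
| $N$ joined cables | $(\lceil i/N\rceil/h)^2$ | $n^{2-k/2}/N$ | $1/N$ |
| $N$ isolated cables | $(i/n)^2$, $i>N$ | $h^{2-k/2}$ | $1$ |
| $N$ isolated, uniformly mixed compartments | $1$, $i>N$ | $h^{1-k/2}$ | $1/h$ |

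The last two columns follow by substituting the second into (3).

## 3 The stochastic model

A trap in the averaged dynamics need not hold a stochastic neuron. A well-chosen learning rate might supply enough noise to escape, as it does without crosstalk [11]. Our main theorem shows that noise improves the threshold by at most a power of $\log n$.

**Theorem 3.1.** *Let $n\ge C$ and $\log n\le\ell\le n^{1/7}$. Let $P$ be any pattern, and suppose*
$$\varepsilon\ge\ell^{\,3k+16}\,\varepsilon_*.$$
*Let $w_0$ be either $e_1$ or a uniform unit vector independent of $v$. For each learning rate $\gamma\le n^{-2/3}$, with probability at least $1-C\ell^{-1/2}$, the rule (1) satisfies*
$$|m_t|\le\ell^3\sqrt{j_*/n}\le\ell^{-16/k}\qquad\text{for all }t\le e^\ell.$$

The proof is in Appendix 2. The allowed learning rates include the whole range $\gamma=O(1/n)$ of the error-free theory [11, 12]. Taking $\ell=\log^2n$ excludes learning from any polynomial number of examples. If $\varepsilon/\varepsilon_*$ grows like a power of $n$, the waiting time is at least stretched exponential.

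The next theorem gives the converse, and shows that retention is much easier than acquisition (see Appendix 1 for proof).

**Theorem 3.2.** *Fix $\delta\in(0,1)$. For $n\ge C$ and every pattern $P$:*

*i. Suppose $\varepsilon\le c\min(\varepsilon_*,1)$, $w_0=e_1$ and $\gamma=n^{-2k-7}$. With probability at least $1-\delta$, $m_t\ge1-\delta$ for all $n^{3k+9}\le t\le e^{cn}$.*

*ii. Suppose only that $\varepsilon\le c$, $\gamma\le c/n$ and $m_0\ge1-\delta/2$. With probability at least $1-e^{-cn}$, $m_t\ge1-\delta$ for all $t\le e^{cn}$.*

For uniform crosstalk the logarithms in Theorem 3.1 can be removed, and the waiting time is much longer (see Appendix 1 for proof).

**Proposition 3.3.** *Let $P=e_1e_1^T$, $w_0=e_1$ and $\gamma\le1/n$. Suppose $\Lambda=n\varepsilon^{2/(k-2)}\to\infty$. With probability tending to one, $|m_t|\le\frac12\varepsilon^{1/(k-2)}$ for all $t\le e^{c\Lambda}$.*

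For $k=4$, the number of examples needed is thus at least $(1-\varepsilon)^{-cn}$. This is a power of the reciprocal of $(1-\varepsilon)^n$, Eigen's probability of copying $n$ bases without error.

## 4 Discussion

### 4.1 Acquisition and retention

Whenever $\varepsilon_*$ is small, there is a wide range of errors in which a neuron can keep a feature that it cannot acquire. Eigen's threshold concerns the maintenance of information, whereas (3) concerns its discovery. A test that adds crosstalk only after error-free convergence can therefore greatly overestimate the tolerable error. For $k=4$ and uniform crosstalk, it does so by a factor of order $n$.

### 4.2 The error matrix

Uniform crosstalk is usually justified by synaptic turnover, which averages over local neighborhoods [4, 7]. For higher-order learning this averaging changes the answer. A fixed cable tolerates a constant error when $k=4$, while the same leak spread uniformly must be of order $1/n$. Stable placement and chemical isolation of branches are thus possible alternatives to the proofreading circuits proposed in [8]. For $k\ge5$, even a single cable has a threshold that tends to zero.

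### 4.3 Normalization and error

Rădulescu and Adams [4] asked whether crosstalk in the normalizing term could cancel crosstalk in the Hebbian term. For the averaged nonlinear rule it removes the catastrophe altogether. Replace $Ex$ in (1) by $E(x-yw)$. Since $\mathbb E[yg(y)]=A+mB$, the mean update becomes $BE(v-mw)$. For $m\ge0$,
$$\dot m=B\,(v-mw)\cdot E(v-mw)\ge\tfrac12B(m)(1-m^2).$$
Hence $m\to1$ from any positive overlap, for every pattern and every $\varepsilon\le1/4$. Brito and Gerstner [18] use a related cancellation to remove sensitivity to input correlations.

### 4.4 Scope of the model

We have assumed white inputs, one non-Gaussian source, a Hebbian sign and a constant learning rate. The anti-Hebbian, imperfectly whitened setting simulated in [8] is not covered. Trapping is proved from both unsegregated and random weights, but learning only from unsegregated weights. The powers of $\ell$ and $n$ in Section 3 are not optimized and should not be read as numerical estimates for real neurons.

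## 5 Conclusion

A Hebbian neuron that learns from higher-order statistics has an error threshold, given for every symmetric crosstalk pattern by (3). With fourth-order statistics and uniform crosstalk, the product of the error rate and the number of inputs must remain bounded. In this case the analogy between crosstalk and mutation extends to Eigen's scaling law.

## References

[1] C. D. Harvey, K. Svoboda. Locally dynamic synaptic learning rules in pyramidal neuron dendrites. *Nature* 450 (2007).

[2] A. Rădulescu, K. Cox, P. Adams. Hebbian errors in learning: an analysis using the Oja model. *J. Theor. Biol.* 258 (2009).

[3] E. Oja. A simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15 (1982).

[4] A. Rădulescu, P. Adams. Hebbian crosstalk and input segregation. *J. Theor. Biol.* 337 (2013); arXiv:1207.7257.

[5] M. Eigen. Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften* 58 (1971).

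[6] A. Rădulescu. Input statistics and Hebbian crosstalk effects. arXiv:1208.2100.

[7] K. Cox, P. Adams. Hebbian crosstalk prevents nonlinear unsupervised learning. *Front. Comput. Neurosci.* 3 (2009).

[8] K. Cox, P. Adams. Hocus-socus: an error catastrophe for complex Hebbian learning implies neocortical proofreading. arXiv:1012.0946.

[9] K. Cox, P. Adams. Hebbian learning from higher-order correlations requires crosstalk minimization. *Biol. Cybern.* 108 (2014).

[10] T. Elliott. Cross-talk induces bifurcations in nonlinear models of synaptic plasticity. *Neural Comput.* 24 (2012).

[11] M. Rattray. Stochastic trapping in a solvable model of on-line independent component analysis. *Neural Comput.* 14 (2002).

[12] C. Wang, Y. M. Lu. The scaling limit of high-dimensional online independent component analysis. arXiv:1710.05384.

[13] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *J. Mach. Learn. Res.* 22 (2021).

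[14] F. Ricci, L. Bardone, S. Goldt. Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896.

[15] A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. A. Erdogdu. Gradient-based feature learning under structured data. arXiv:2309.03843.

[16] A. Hyvärinen, E. Oja. Independent component analysis by general nonlinear Hebbian-like learning rules. *Signal Process.* 64 (1998).

[17] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms* 22 (2003).

[18] C. S. N. de Brito, W. Gerstner. Learning what matters: synaptic plasticity with invariance to second-order input correlations. *PLoS Comput. Biol.* 20 (2024).

[19] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3 (1972).

[20] J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* 34 (1973).

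## Appendix 1. Retention, learning and uniform crosstalk

Write $A_t=A(m_t)$ and $B_t=B(m_t)$ in this appendix, and let
$$\zeta_t=g(y_t)x_t-A(m_t)w_t-B(m_t)v.$$
Since $g$ is bounded, $\mathbb E[e^{u\cdot\zeta_t}\mid\text{past}]\le e^{C|u|^2}$ for every $u$. Also $|x_t|\le C\sqrt n$, except with probability $e^{-n}$. If a function $f$ on the sphere has two bounded derivatives, then
$$f(w_{t+1})-f(w_t)=\gamma\nabla f\cdot E(A_tw_t+B_tv+\zeta_t)+O(\gamma^2|x_t|^2). \tag{8}$$

**Barrier estimate.** Let $\mu_t$ be conditionally sub-Gaussian martingale differences, and let $a,h>0$. By Azuma's inequality, outside an event of probability $T^2e^{-cah/\gamma}$,
$$\gamma\sum_{s\le r<t}\mu_r<h/2+\gamma a(t-s)\qquad\text{for all }s<t\le T.$$
Suppose a process has steps of size at most $h/2$, and increments at most $\gamma(\mu_t-a)$ while it lies in an interval of length $h$. Outside that event, it cannot cross the interval upward by time $T$.

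**Proof of Theorem 3.2(ii).** By (7) and (8), on $[1-\delta,1-\delta/2]$ the increment of $m$ is at least $\gamma(c'-C\varepsilon-C\gamma n)\ge\gamma c'/2$, plus a martingale term. Its steps are $O(n^{-1/2})$. Apply the barrier estimate to $-m$. $\Box$

**Proof of Theorem 3.2(i).** Assume the event of Lemma 2.2, with $\delta/4$ in place of $\delta$. Put $\gamma_t=\gamma/(1+\gamma A_t)$ and $M_t=(I+\gamma A_tE)/(1+\gamma A_t)$. The matrix $M_t$ is a contraction that fixes $e_1$ and preserves $\mathcal C$. Starting from $u_0=\bar u_0=e_1$, define
$$u_{t+1}=M_tu_t+\gamma_t|u_t|E(B_tv+\zeta_t),\qquad \bar u_{t+1}=M_t\bar u_t+\gamma_t|u_t|B_tEv.$$
Then $w_t=u_t/|u_t|$. Let
$$X_t=\frac{u_t-\bar u_t}{e_1\cdot\bar u_t},\qquad \eta=n^{-(k+2)/2},\qquad T=n^{3k+9}.$$
Let $\tau$ be the first time that $|X_t|>\eta$ or $m_t\ge1-\delta/2$.

By induction, before $\tau$ we have $\bar u_t\in\mathcal C$, $\big|w_t-\bar u_t/|\bar u_t|\big|\le2\eta$ and $m_t\ge v_1-2\eta>0$. So $e_1\cdot\bar u_t$ is nondecreasing, and Lemma 2.1 gives $|u_t|\le2(e_1\cdot\bar u_t)/v_1$. Since $\bar u_{t+1}$ is determined at time $t$,
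$$\mathbb E[|X_{t+1}|^2\mid\text{past}]\le|X_t|^2+C\gamma^2n^2.$$
Therefore $\mathbb P(|X_{\tau\wedge T}|>\eta)\le C\gamma^2n^2T/\eta^2=C/n$.

The gradient $G$ is Lipschitz, so before $\tau$ Lemma 2.2 gives $|G(w_t)|^2\ge cn^{-k-1}$. By (8) and the computation in Lemma 2.1, the expected increment of $W$ is at least
$$c\gamma n^{-k-1}-C\gamma^2n\ge c'\gamma n^{-k-1}.$$
Since $W$ is bounded, $\mathbb E(\tau\wedge T)\le CT/n$. Thus $m$ reaches $1-\delta/2$ by time $T$, with conditional probability at least $1-C/n$. Now apply part (ii). $\Box$

**Proof of Proposition 3.3.** Put $m_*=c_1\varepsilon^{1/(k-2)}$, with $c_1\le1/2$ to be chosen, and let $p=e_1\cdot w$. With probability tending to one, $m_0\le c_1m_*$ and, for all $t\le e^{c\Lambda}$,
$$n/8\le|Ex_t|^2\le Cn,\qquad (v\cdot Ex_t)^2+(w_t\cdot Ex_t)^2\le nm_*^2.$$
We work up to the first time that $|m|>m_*$. We will use
$$(e_1-pw)\cdot Ew=\varepsilon p(1-p^2),\qquad (v-mw)\cdot Ew=-\varepsilon(p^2m-pm_0).$$

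Suppose $\gamma n\le c_2\varepsilon$, with $c_1,c_2$ small. By (2) and (8), $p$ has upward drift at least $c\gamma\varepsilon$ on $[1/2,3/4]$. The barrier estimate, with exponent $c\varepsilon/\gamma\ge cn$, keeps $p\ge1/2$. So whether or not $\gamma n\le c_2\varepsilon$, we have
$$\varepsilon p^2+\gamma n\ge c(\varepsilon+\gamma n),$$
with $c$ independent of $c_1$.

With $\Delta=\gamma g(y)Ex$, expanding the normalization gives
$$m_{t+1}-m_t=(v-mw)\cdot\Delta-\tfrac12m|\Delta|^2+O\big((v\cdot\Delta)^2+(w\cdot\Delta)^2+|\Delta|^4\big).$$
The remainder is $O(\gamma^2nm_*^2)$. Also $|\Delta|^2\ge\gamma^2ng(y)^2/8$, and $\mathbb Eg(y)^2\ge c$. On $[m_*/2,m_*]$ the increment is therefore at most
$$\gamma\big[\mu_t-c(\varepsilon p^2+\gamma n)m_*+Cc_1(\varepsilon+\gamma n)m_*\big].$$
Here $\mu_t$ is a martingale difference, sub-Gaussian because $\gamma n\le1$. For small $c_1$, the barrier estimate applies with exponent $c(\varepsilon+\gamma n)m_*^2/\gamma\ge cnm_*^2$. The same argument applies to $-m$. $\Box$

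## Appendix 2. Trapping for an arbitrary error matrix

This appendix proves Theorem 3.1. The difficulty is that normalization can amplify a mode and so offset its loss through crosstalk. We bound the time for which each mode remembers its past input, and then show that these memories are too short to build up an overlap.

### Preliminaries

Put
$$j=j_*,\quad K=\sum_{i>j}\frac1{\lambda_i},\quad \Theta=\frac K\varepsilon,\quad d=\lceil\ell^2\rceil,\quad J=2jd,\quad m_*=\ell^3\sqrt{j/n},\quad T=\lfloor e^\ell\rfloor.$$
Since $K\ge(i-j)/\lambda_i$ for $i>j$, and $K\ge n/4$, the hypothesis gives
$$\lambda_i\ge\frac i{2K}\ \ (i\ge2j),\qquad n\le\Theta\le n^{k/2},\qquad \frac{\Theta m_*^k}{j}=\frac{\ell^{3k}\varepsilon_*}{\varepsilon}\le\ell^{-16}. \tag{9}$$
In particular $m_*^k\le\ell^{-16}$ and $J<n$.

Call $t\le T$ *admissible* if $|m_s|\le m_*$ for all $s<t$. It suffices to prove $|m_t|\le m_*$ at every admissible time.

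Recall that $A_0=A(0)$, and define
$$\beta=\frac{\gamma\varepsilon A_0}{1+\gamma A_0},\qquad H=(I+\gamma A_0E)^{-1}E,\qquad \rho_t=\frac{1+\gamma A_0}{|w_t+\gamma g(y_t)Ex_t|},$$
$$h_t=(A(m_t)-A_0)w_t+B(m_t)v.$$
Then $\beta\asymp\gamma\varepsilon$ and $I/3\preceq H\preceq I$. The rule (1) becomes
$$w_{t+1}=\rho_t(I-\beta L)\,[\,w_t+\gamma H(h_t+\zeta_t)\,]. \tag{10}$$
Let $\varphi_{t,s}(\lambda)=(1-\beta\lambda)^{t-s}\prod_{s\le r<t}\rho_r$, which is positive and nonincreasing on $[0,4]$. Iterating (10) splits the weights into an initial part, a signal and a noise:
$$w_t=\varphi_{t,0}(L)w_0+S_t+N_t, \tag{11}$$
$$S_t=\gamma\sum_{s<t}\varphi_{t,s}(L)Hh_s,\qquad N_t=\gamma\sum_{s<t}\varphi_{t,s}(L)H\zeta_s.$$
The *memory* at level $\lambda$ is
$$V_t(\lambda)=\gamma\sum_{s\le t}\varphi_{t,s}(\lambda)^2.$$

With probability at least $1-C\ell^{-1/2}$, the following three events occur. The rest of the proof is deterministic.

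**(a) Typical data.** For all $t\le T$ and all indices, $|x_t|\le C\sqrt n$ and $v_i^2\le C\ell/n$. Each vector $u=\Pi_{>i}(I-\beta L)^tw_0$, $i\ge0$, satisfies $|v\cdot u|\le C\sqrt{\ell/n}\,|u|$. Finally,
$$w_{0,i'}^2\le C\ell^2\,|\Pi_{\le i}w_0|^2/i\qquad(i'>i\ge1). \tag{12}$$
These follow from sub-Gaussian tail bounds and from (6) with $\theta=1/\ell$. For $w_0=e_1$, (12) is trivial.

**(b) Upper bounds on the noise.** For each of the $O(T)$ predictable vector sequences $(a_r)$ used below, all $s<t\le T$, and all $\sigma\in[e^{-T^2},e^{T^2}]$,
$$\sum_{s\le r<t}|a_r|^2\le\sigma^2\quad\Longrightarrow\quad\Big|\sum_{s\le r<t}a_r\cdot\zeta_r\Big|\le C\sqrt\ell\,\sigma.$$
To see this, use the exponential supermartingale and take a union bound over the sequences, the times and the $O(T^2)$ dyadic values of $\sigma$.

The implication is homogeneous, so it survives multiplication of all $a_r$ by a common random factor. This permits weights $\varphi_{t,r}(\lambda)=\varphi_{t,0}(\lambda)/\varphi_{r,0}(\lambda)$, whose denominators are predictable. In each application the factor and $\sigma$ lie in $[e^{-CT},e^{CT}]$, so the restriction on $\sigma$ is met.

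**(c) Lower bounds on the noise.** Let $D$ be any of the $O(n)$ matrices used below with $\|D\|\le1$ and Frobenius norm $\|D\|_F^2\ge\ell$. In every run of at least $C_2\ell$ consecutive steps before $T$, a fraction at least $c$ of the steps satisfy $|DH\zeta_r|^2\ge c\|D\|_F^2$.

Indeed, let $\Pi^\perp$ project onto $\{v,w_r\}^\perp$. The corresponding component of $\zeta_r$ is $g(y_r)\Pi^\perp z_r$. The vector $\Pi^\perp z_r$ is symmetric, and independent of $y_r$ and of the other component. We have $\mathbb P(|g(y_r)|\ge c)\ge c$ and $\|DH\Pi^\perp\|_F^2\ge\|D\|_F^2/9-2$. By symmetry and the Paley–Zygmund inequality, each step succeeds with conditional probability at least $c$. A Chernoff bound gives (c).

If $\gamma<e^{-3\ell}$, the weights move by at most $C\gamma T\sqrt n=o(n^{-1/2})$, and the theorem follows from (a). So assume $\gamma\ge e^{-3\ell}$. By (a) and $\gamma\le n^{-2/3}$,
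$$\varphi_{s+1,s}(\lambda)=1+O(n^{-1/6})\qquad(0\le\lambda\le4). \tag{13}$$

### An energy inequality

**Lemma A.** *Let $D$ be one of the matrices used below, with $\|D\|\le1$ and $|DLu|\le a|Du|$ for all $u$. Let $\mu\in[a,4]$ be one of the levels used below. At an admissible time $t$, put*
$$Y_s=\varphi_{t,s}(\mu)^2|Dw_s|^2,\qquad \bar Y=\max_{s\le t}Y_s,\qquad U=\gamma\sum_{s\le t}Y_s,\qquad V=V_t(\mu).$$
*Then $U\le V$, and*
$$\bar Y+\varepsilon(\mu-a)U+\gamma\|D\|_F^2V\le C\big(1+\ell\gamma V+m_*^kU+m_*^{k-1}|Dv|\,V\big). \tag{14}$$

**Proof.** Since $H=(1+\gamma A_0)^{-1}(I-\beta L)^{-1}(I-\varepsilon L)$, a Neumann series gives $|DHu|\le C|Du|$. By (2),
$$|DHh_s|\le C\big(m_*^k|Dw_s|+m_*^{k-1}|Dv|\big).$$
Also $|D(I-\beta L)u|\ge(1-\beta a)|Du|$, and $(1-\beta\mu)^2/(1-\beta a)^2\le1-\beta(\mu-a)$. Thus (10) gives
$$(1-\beta(\mu-a))\,Y_{s+1}\ge\varphi_{t,s}(\mu)^2\,|Dw_s+\gamma DH(h_s+\zeta_s)|^2.$$
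Expand the square, use $|DH(h_s+\zeta_s)|^2\ge\frac12|DH\zeta_s|^2-C$, and sum from $s$ to $t-1$. The coefficients of the terms linear in $\zeta$ have squared norms summing to at most $4\gamma V\bar Y$. By (b) and $Y_t\le1$,
$$\begin{aligned}&Y_s+\beta(\mu-a)\sum_{s<r\le t}Y_r+\frac{\gamma^2}2\sum_{s\le r<t}\varphi_{t,r}(\mu)^2|DH\zeta_r|^2\\&\qquad\le1+C\sqrt{\ell\gamma V(1+\bar Y)}+C\big(\gamma V+m_*^kU+m_*^{k-1}|Dv|V\big).\end{aligned}$$
Maximizing over $s$ and absorbing the square root bounds $\bar Y$ by the right side of (14). Taking $s=0$ then bounds $\varepsilon(\mu-a)U$ and the last sum on the left.

It remains to bound $\gamma\|D\|_F^2V$. If $\|D\|_F^2<\ell$, there is nothing to prove. If $t<C_2\ell$, then (13) gives $\gamma\|D\|_F^2V\le Cn\gamma^2\ell\le C$. Otherwise split $[0,t)$ into runs of length between $C_2\ell$ and $3C_2\ell$. By (13), the weights $\varphi_{t,r}(\mu)$ vary by a bounded factor within each run. By (c), the last term on the left, with $s=0$, is then at least $c\gamma\|D\|_F^2V$. $\Box$

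### Short memories imply a small overlap

We will choose deterministic numbers $i_0\ge1$ and $R$ with
$$cj/\ell^2\le i_0\le J,\qquad 2n\gamma\le R\le\ell^{13}\Theta,\qquad \gamma R\le\ell. \tag{15}$$
By (9), for every $i\ge i_0$,
$$\frac Ri\Big(m_*^k+m_*^{k-1}\sqrt{\ell i/n}\Big)\le C\ell^{-2}\sqrt{j/i}\le\frac C\ell. \tag{16}$$

**Lemma B.** *Let $t$ be admissible, and suppose $V_s(\lambda_i)\le2R/i$ for all $s\le t$ and $i>i_0$. Then*
$$|\Pi_{>i_0}S_t|\le C/\ell,\qquad |\Pi_{>i_0}N_t|^2\le C\ell^2\gamma R,\qquad |m_t|\le C\ell^2\sqrt{j/n}<m_*.$$

**Proof.** We first pass from squares to first powers, as in Datko's stability theorem [19]. Fix $i>i_0$ and suppress the argument $\lambda_i$. Put $\tau=2R/i$ and $q_s=\gamma\sum_{r\le s}\varphi_{r,0}^{-2}$, with $q_{-1}=0$. The hypothesis says $\varphi_{s,0}^2q_s\le\tau$, so
$$\gamma/\varphi_{s,0}=(q_s-q_{s-1})\varphi_{s,0}\le2\sqrt\tau\,(\sqrt{q_s}-\sqrt{q_{s-1}}).$$
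Summing and multiplying by $\varphi_{t,0}$ gives $\gamma\sum_{s\le t}\varphi_{t,s}\le2\tau$.

By (2) and (16), the projection of $S_t$ onto the coordinates in $[i,2i)$ therefore has norm at most $C\ell^{-2}\sqrt{j/i}$. The same projection of $v$ has norm at most $C\sqrt{\ell i/n}$. Summing over $O(\ell)$ dyadic blocks gives
$$|\Pi_{>i_0}S_t|\le C/\ell,\qquad |v\cdot\Pi_{>i_0}S_t|\le C\sqrt{j/n}.$$
Apply (b) to each coordinate of $N_t$, and also to $v\cdot\Pi_{>i_0}N_t$. This gives
$$|\Pi_{>i_0}N_t|^2\le C\ell\gamma\sum_{i>i_0}\frac Ri\le C\ell^2\gamma R,\qquad |v\cdot\Pi_{>i_0}N_t|^2\le C\ell\gamma\sum_{i>i_0}\frac\ell n\,\frac Ri\le\frac{C\ell^4}n.$$
By (11), $|\Pi_{>i_0}\varphi_{t,0}(L)w_0|\le C\ell^{3/2}$. By (a), the dot product of this vector with $v$ is at most $C\ell^2/\sqrt n$ in absolute value.

The first $i_0$ coordinates contribute at most $|\Pi_{\le J}v|\le C\ell^{3/2}\sqrt{j/n}$ to $|m_t|$. Adding the four contributions proves the lemma. $\Box$

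### The memories are short

Theorem 3.1 follows from Lemma B and the next statement.

**Lemma C.** *There are $i_0$ and $R$ satisfying (15) such that $V_t(\lambda_i)\le R/i$ for every $i>i_0$ and every admissible $t$.*

**Proof.** We use induction on $t$. We have $V_0=\gamma$ and $V_t=\varphi_{t,t-1}^2V_{t-1}+\gamma$. By (13) and (15), a bound $R/i$ at earlier times gives the bound $2R/i$ at time $t$. We must improve this to $R/i$.

**Fast learning: $\gamma\Theta\ge\ell^{-12}$.** Take $i_0=J$ and $R=\ell/\gamma$. For $i>J$, apply (14) with $D=\Pi_{\le i}$ and $a=\mu=\lambda_i$. By (16), $i\gamma V\le C(1+\ell\gamma V)$. Since $i\ge\ell^2$, we get $V\le C/(i\gamma)\le R/i$.

**Slow learning: $\gamma\Theta<\ell^{-12}$.** Take $R=\ell^9\Theta$, so that $\gamma R\le\ell^{-3}$. There are four steps.

*Step 1: choice of $i_0$ and of a level $\nu_0$.* Call the spectrum *crowded* if $\lambda_{2d}\le\lambda_J/10$. In that case take $i_0=J$ and $\nu_0=\lambda_J/2$.

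Otherwise, since $\lambda_1=0$, we can choose $i_0<2d$ with $\lambda_{i_0+1}-\lambda_{i_0}\ge\lambda_{2d}/(2d)$. Let $\nu_0$ be the midpoint of this gap. By (9),
$$\sum_{i>2d}1/\lambda_i\le K+10J/\lambda_J\le21K.$$
Comparing $j$ with $2d$ in the minimum (3) gives $j\le Cd$, so (15) holds.

In both cases, for all $i>i_0$,
$$\lambda_i\ge\frac{ci}{\ell^2K},\qquad \lambda_i-\nu_0\ge\frac{\lambda_i}{4d},\qquad \sum_{i'>i_0}\frac1{\lambda_{i'}}\le C\ell^3K. \tag{17}$$
The first inequality follows from (9) when $i\ge J$, and from $\lambda_i\ge\lambda_J/(20d)$ when $i_0<i<J$. The second follows from the choice of $\nu_0$, and the third from the first.

*Step 2: a general estimate.* Suppose
$$i\ge i_0,\qquad \lambda_i<\mu\le4,\qquad \lambda_i\le\nu\le\min(\mu,\lambda_{i+1}),\qquad V_t(\nu)\le2R/i,$$
where $\lambda_{n+1}=\infty$. We claim that
$$V_t(\mu)\le\frac C\varepsilon\Big(\frac1{\mu-\lambda_i}+\frac{\ell^2}i\sum_{i'>i}\frac1{\max(\mu,\lambda_{i'})-\nu}\Big). \tag{18}$$
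Apply (14) with $D=\Pi_{\le i}$ and $a=\lambda_i$, at both levels $\nu$ and $\mu$. Its right side is bounded, by (16) and $\gamma R\le\ell^{-3}$. Hence
$$\varphi_{t,0}(\nu)^2|\Pi_{\le i}w_0|^2\le C,\qquad \gamma\sum_{s\le t}\varphi_{t,s}(\mu)^2|\Pi_{\le i}w_s|^2\le\frac C{\varepsilon(\mu-\lambda_i)}. \tag{19}$$
Lemma B gives $|\Pi_{>i}(S_s+N_s)|=o(1)$ for $s\le t$. Since $|w_s|=1$, (11) yields
$$\tfrac12\le|\Pi_{\le i}w_s|^2+2\sum_{i'>i}\varphi_{s,0}(\lambda_{i'})^2w_{0,i'}^2.$$
Multiply by $\gamma\varphi_{t,s}(\mu)^2$ and sum over $s$. For $\lambda\ge\nu$,
$$\gamma\sum_{s\le t}\varphi_{t,s}(\mu)^2\varphi_{s,0}(\lambda)^2\le\varphi_{t,0}(\nu)^2\,\gamma\sum_{s\le t}e^{-2\beta(\mu-\nu)(t-s)-2\beta(\lambda-\nu)s}\le\frac{C\varphi_{t,0}(\nu)^2}{\varepsilon(\max(\mu,\lambda)-\nu)}.$$
Together with (12) and (19), this proves (18).

*Step 3: the rough bound $V_t(\nu_0)\le e^{C\ell}$.* If the spectrum is not crowded, add the statement $V_t(\nu_0)\le R/i_0$ to the induction. Apply (18) with $i=i_0$ and $\mu=\nu=\nu_0$. Since $\nu_0-\lambda_{i_0}=\lambda_{i_0+1}-\nu_0$, (17) gives
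$$V_t(\nu_0)\le C\ell^7\Theta/i_0\le R/i_0.$$
This closes the added induction, and $R\le e^{C\ell}$ by (9).

If the spectrum is crowded, we construct a matrix $D$ that sees much of the noise and almost none of the signal. We use exponential weights, in the manner of Combes and Thomas [20]. By Lanczos tridiagonalization, the range of $\Pi_{\le2d}$ has an orthonormal basis $u_1,\dots,u_{2d}$ in which $L$ is tridiagonal and $\Pi_{\le2d}v$ is a multiple of $u_1$. Set
$$D=\sum_{r=1}^{2d}2^{-\max(d-r,0)}\,u_ru_r^T.$$
Then $\|D\|=1$, $\|D\|_F^2\ge d$ and $|Dv|\le2^{1-d}$.

On this range, $DLD^{-1}$ has three diagonals, with entries bounded by $\lambda_{2d}$, $\lambda_{2d}$ and $2\lambda_{2d}$. So $|DLu|\le a|Du|$ for all $u$, with $a=4\lambda_{2d}\le2\lambda_J/5$. Apply (14) with $\mu=\nu_0$. Each nonconstant term on its right is absorbed by the left, because
$$\ell\ll d,\qquad m_*^k\ll\frac J{20\Theta}\le\varepsilon(\nu_0-a),\qquad |Dv|\ll e^{-3\ell}\le\gamma.$$
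Hence $V_t(\nu_0)\le C/\gamma\le Ce^{3\ell}$.

*Step 4: closing the induction.* Fix $i>i_0$. Apply (18) with $\nu=\lambda_i$ and $\mu=(1+\ell^{-3})\lambda_i$. For $i'>i$ we have $\max(\mu,\lambda_{i'})-\lambda_i\ge\lambda_{i'}/(2\ell^3)$. Thus (17) gives
$$V_t(\mu)\le C\ell^8\Theta/i.$$
Split the sum defining $V_t(\lambda_i)$ at the lag $t-s=C_3\ell^3/(\beta\lambda_i)$. At shorter lags,
$$\varphi_{t,s}(\lambda_i)\le e^{2C_3}\varphi_{t,s}(\mu).$$
At longer lags, (17) gives
$$\varphi_{t,s}(\lambda_i)\le e^{-C_3\ell/8}\varphi_{t,s}(\nu_0).$$
By Step 3, the longer lags contribute at most $1$ when $C_3$ is a large enough constant. Since $\Theta/i\ge1$,
$$V_t(\lambda_i)\le C\ell^8\Theta/i\le R/i.$$
This completes the induction, and with it the proof of Theorem 3.1. $\Box$
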